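# The relaxation time of the discretized Dirichlet sampler across the condensation transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matsui, Motoki and Kamatani sample the $n$-dimensional Dirichlet distribution on a grid of size $1/\Delta$ by resampling two coordinates at a time. For nonnegative parameters their chain mixes in $O(n^2\ln\Delta)$ steps. On a grid the distribution also exists for negative parameters, where it is a standard model of condensation. For each fixed common parameter $u<-2$, all large $n$ and every $\Delta>n$, we determine the relaxation time up to a factor depending only on $u$. It has order $n$ at a fixed subcritical density $\Delta/n>1$, and order $n^2$ at the critical density and at a fixed supercritical density. Just above the critical point it rises to a peak of order $(n/\ln n)^{1-u/2}$. Thus the chain still mixes in polynomial time, but the exponent depends on the parameter. The proof covers all weights with a regular power tail $k^{-b}$, $b>3$, and mean less than 2.

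## 1 Introduction

Independent random variables conditioned on their sum appear in Bayesian statistics, statistical physics and combinatorics. A basic example gives a vector of positive integers with sum $\Delta$ a probability proportional to $\prod_i x_i^{u-1}$. For $u>0$ this is a discretized Dirichlet distribution. For $u<0$ it is the balls-in-boxes model [4], and weights with the same tail describe condensing zero-range processes [10] and the degrees of random trees [11].

When $u<-1$, there is a finite critical density $\rho$. If $\Delta/n$ stays above it, the excess $\Delta-\rho n$ collects in a single coordinate [3]. For $u<-2$, Armendáriz, Grosskinsky and Loulakis [1] showed that this condensate appears abruptly, at an excess of order $\sqrt{n\ln n}$.

Less is known about the dynamics. Matsui, Motoki and Kamatani [16] bounded the mixing time of the pair-resampling chain by $\frac12n(n-1)\ln((\Delta-n)/\varepsilon)$, whatever the nonnegative parameters are. Their monotone coupling works even when the weights are not log-concave. It cannot be extended to a finite critical density, since such systems are not monotone [17].

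Other results concern different regimes. Caputo's criterion [5] needs a sufficiently large spectral gap on three coordinates. The results of [6, 12] rely on the algebraic structure of the continuous Dirichlet distribution. For zero-range dynamics, the motion of an existing condensate is known at fixed supercritical density and large tail exponent [2]. Switching between the two phases was studied numerically and heuristically, for stretched exponential weights, in [7]. We know of no earlier result that gives the order of the relaxation time throughout a condensation transition.

In this paper, we obtain that order for the chain of [16] when $u<-2$. The slow step is the creation or destruction of the condensate. We prove a Poincaré inequality in each phase and join the two through their overlap, as in the decomposition method [15]. In the condensed phase we use the observation of [3] that the other coordinates are nearly independent. In the fluid phase we use the martingale method of Lu and Yau [14], revealing the coordinates in decreasing order of size. This order never raises the density of the unrevealed part, so all estimates hold under every conditioning.

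## 2 Markov Chain and Main Result

Let $w$ be a positive function on $\{1,2,\ldots\}$ with $w(1)=1$. We assume the following.

**(W)** For some $b>3$, we have $w(k)\asymp k^{-b}$ and $|w(k+1)/w(k)-1|\le C/k$. The distribution $\nu=w/\sum_k w(k)$ has mean $\rho<2$.

Here and below, $c$ and $C$ are positive constants depending only on $w$, and $\asymp$ means equality up to such factors.

The Dirichlet weight $w(k)=k^{u-1}$ with $u<-2$ satisfies (W) with $b=1-u$, since $\rho<\sum k^{-2}<2$. So does the zero-range weight $w(k)=\prod_{j<k}(1+b/j)^{-1}$ of [10] with $b>3$, for which $\rho=1+1/(b-2)$.

For $\Delta>n$, define
$$\Omega=\Big\{x\in\mathbb Z^n \;\Big|\; x_i\ge1,\ \sum_i x_i=\Delta\Big\},\qquad \mu(x)=Z^{-1}\prod_i\nu(x_i).$$
The Markov chain $\mathcal M$ moves as follows.

**Step 1:** Choose a uniformly random pair $\{i,j\}$ and set $s=x_i+x_j$.

**Step 2:** Replace $(x_i,x_j)$ by $(k,s-k)$ with probability $w(k)w(s-k)/W(s)$, where $W(s)=\sum_{k=1}^{s-1}w(k)w(s-k)$.

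The transition matrix is an average of orthogonal projections in $L^2(\mu)$, so its eigenvalues are $1=\lambda_1>\lambda_2\ge\cdots\ge0$. The *relaxation time* is $t_{\rm rel}=1/(1-\lambda_2)$. Let $\sigma^2$ be the variance of $\nu$, and put
$$M=\Delta-\rho n,\qquad y=\frac{M}{\sigma\sqrt n},\qquad M_\pm=\max\{\pm M,0\}.$$

**Theorem 1.** *Assume (W). For all $n\ge n_0(w)$ and all $\Delta>n$,*
$$t_{\rm rel}\asymp\begin{cases}\dfrac{n^2}{1+y^2}&(y\le1),\\[3mm] n^2\Big(1+y^{-b-1}\min\big\{y^{-b}e^{y^2/2},\ n^{(b-3)/2}\big\}\Big)&(y\ge1).\end{cases}$$
*In particular, $\sup_\Delta t_{\rm rel}\asymp(n/\ln n)^{(b+1)/2}$.*

The peak occurs where the two terms of the minimum agree, that is, at $y^2=(b-3)\ln n+b\ln\ln n+O(1)$. This is the point at which the condensate appears in [1]. The relaxation time has order greater than $n^2$ exactly when $\sqrt n\ll M\ll n^{(b-1)/(b+1)}$.

We now collect the tools for the proof. Unless stated otherwise, $\mathrm E$ and $\mathrm{Var}$ refer to $\mu$, and $n$ is large.

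An *edge* is a pair of states $x,x'$ that differ in exactly two coordinates $i,j$. Put
$$\kappa(x,x')=\frac{\mu(x)}n\,\frac{w(x_i')w(x_j')}{W(x_i+x_j)},\qquad \mathcal E(f)=\sum_{\{x,x'\}}\kappa(x,x')\,(f(x)-f(x'))^2 .$$
Then $\kappa$ is symmetric and $t_{\rm rel}=\frac{n-1}{2}T$, where $T=\sup_f\mathrm{Var}(f)/\mathcal E(f)$.

For $J\le s/2$, condition (W) gives $w(s-J)\asymp w(s)$ and $w(s-J)/w(s)=1+O(J/s)$. Hence
$$\kappa(x,x')\asymp n^{-1}\mu(x)\,w(\min\{x_i',x_j'\}).\tag{1}$$
Also, let $J$ have law proportional to $w(J)w(s-J)$ on $\{1,\ldots,J_0\}$, where $1\le J_0\le s/2$. Its probabilities are of order $w(J)$, and since $\nu$ has finite variance,
$$\rho-C/J_0\le \mathrm E J\le\rho+C/s.\tag{2}$$

We use the following summation by parts. Given symmetric edge weights $\kappa'$ and a function $V$, define the *drift*
$$D(x)=\mu(x)^{-1}\sum_{x'}\kappa'(x,x')(V(x')-V(x)).$$
Name the ends of an edge $e$ so that $d_e=V(x^+)-V(x^-)\ge0$, and write $F_\pm=F(x^\pm)$. Every function $F$ satisfies
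$$\mathrm E[FD]=\sum_e\kappa'_e\,d_e\,(F_--F_+).\tag{3}$$

We also use the Efron–Stein inequality [9]. Under a product measure, the variance of a function is at most the sum over the coordinates of its expected variance in that coordinate.

**Lemma 1 (Random transpositions [8]).** *If $f$ is orthogonal to all symmetric functions of $x_1,\ldots,x_n$, then $\mathrm Ef^2\le2\mathcal E(f)$.*

**Proof.** Let $S_{ij}$ exchange two coordinates. By [8], every nonzero eigenvalue of $\sum_{i<j}(I-S_{ij})$ is at least $n$. Thus $\mathrm Ef^2\le\frac1{2n}\sum_{i<j}\|f-S_{ij}f\|^2$. If $E_{ij}$ is the projection that resamples the pair, then $\|f-S_{ij}f\|\le2\|f-E_{ij}f\|$ and $\mathcal E(f)=\frac1n\sum_{i<j}\|f-E_{ij}f\|^2$. □

The chain commutes with permutations. So for upper bounds on $T$ it suffices to consider symmetric $f$.

## 3 Analysis of Relaxation Time

Let $K(x)=\max_i x_i$, and call the first index attaining this maximum the *leader*. Let $B_h(x)$ be the number of coordinates exceeding $h$. Put $\rho^*=(\rho+2)/2$.

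The proof is guided by the drift of $K$, which is roughly $(M-K)/n-C/K$. For $M\gg\sqrt n$ it has a stable zero near $M$ and an unstable zero of order $n/M$.

First we control states with several large coordinates.

**Lemma 2.** *For all $h\ge1$, $k\ge0$ and $f$,*
$$\mathrm E[f^2(B_h-1)_+;\,K\ge k]\le Cn\,\mathcal E(f)+Cnh^{1-b}\,\mathrm E[f^2;\,K>k].$$
*In particular, for $h\ge\sqrt n$,*
$$\mathrm E[f^2B_h]\le Cn\,\mathcal E(f)+C\,\mathrm E[f^2;\,K>h].\tag{4}$$

**Proof.** Let $i$ be the leader of $x$, where $K(x)\ge k$. For each $j\ne i$ with $x_j>h$, obtain $x'$ by replacing $(x_i,x_j)$ with $(x_i+x_j-1,1)$. Then $K(x')>k$, and $i$ is the leader of $x'$. By (1) and (W),
$$\mu(x)f(x)^2\le Cn\,\kappa(x,x')(f(x)-f(x'))^2+Cw(x_j)\,\mu(x')f(x')^2 .$$
Sum over $(x,j)$. Each edge occurs at most once. The state $x$ is determined by $x'$, $j$ and $x_j$, and $\sum_{l>h}w(l)\le Ch^{1-b}$. This proves the first inequality. Taking $k=h$ gives (4). □

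Next we treat coordinates much larger than the excess. Put $\xi_0=n/(\sqrt n+M_-)$.

**Lemma 3.** *There is a constant $A_0\ge1$ such that, with $H=\lceil M_++2A_0\sqrt n\,\rceil$, every $f$ satisfies*
$$\mathrm E[f^2;\,K>H]\le C\xi_0^2\,\mathcal E(f)+\tfrac14\mathrm Ef^2.$$

**Proof.** Put $a=A_0\sqrt n$, $h=M_++a$ and $\vartheta=(h-M)/(2n)$. Until $A_0$ is chosen, constants do not depend on it.

Fix $i$. At rate $1/n$ for each $j\neq i$ with $x_j\le x_i$, resample the pair conditionally on $x_j'\le x_i'$. The resulting edge weights $\kappa'$ are symmetric and at most $C\kappa$. Take $V=x_i$. A move lowers $V$ by less than $x_j'$, so
$$\sum_{e:\,x^+=x}\kappa'_ed_e^2\le C\mu(x).\tag{5}$$

Suppose that $x_i>h$. The omitted indices have $x_j>\rho$. Hence (2) gives, for large $A_0$,
$$D(x)\le\frac1n\sum_{j\ne i}(x_j-\rho)+\frac C{x_i}=\frac{M-x_i+\rho}{n}+\frac C{x_i}\le-\vartheta .$$

Let $\chi$ be $0$ below $h$, $1$ above $h+a$, and linear in between. Put $G=f\chi(x_i)$. By (3), (5) and the Cauchy–Schwarz inequality,
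$$\vartheta\,\mathrm EG^2\le2\sum_e\kappa'_ed_e|G_+|\,|G_+-G_-|\le C(\mathrm EG^2)^{1/2}\Big(\sum_e\kappa'_e(G_+-G_-)^2\Big)^{1/2}.$$
Since $G_+-G_-=\chi_-(f_+-f_-)+f_+(\chi_+-\chi_-)$, another use of (5) gives
$$\vartheta^2\,\mathrm E[f^2;x_i>H]\le C\sum_e\kappa'_e(f_+-f_-)^2+Ca^{-2}\,\mathrm E[f^2;x_i>h].$$

Sum over $i$. Each edge is used at most twice, so (4) yields
$$\vartheta^2\,\mathrm E[f^2;K>H]\le C\mathcal E(f)+Ca^{-2}\,\mathrm Ef^2 .$$
We have $\vartheta a\ge A_0^2/2$ and $\vartheta\ge1/(2\xi_0)$. The lemma follows for large $A_0$. □

The next lemma describes the condensed phase.

**Lemma 4.** *There are constants $C_1,y_0\ge1$ with the following property. Let $y>y_0$ and $\ell=C_1n/M$. Then $\ell\le\sqrt n\le M/16$ and*
$$\mu(K>\ell)\le\tfrac43\,\mu(K>M/8).\tag{6}$$
*For each symmetric $f$ there is a number $f_{\mathcal C}$, depending linearly on $f$, such that*
$$\mathrm E[(f-f_{\mathcal C})^2;K>\ell]\le Cn\,\mathcal E(f),\qquad \mathrm E[(f-f_{\mathcal C})^2;\ell<K\le2\ell]\le C\ell^2\mathcal E(f).\tag{7}$$

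**Proof.** *Growth of the leader.* Let $i$ be the leader. At rate $1/n$ for each $j\ne i$, resample the pair conditionally on $i$ remaining the leader. The allowed values of $x_j'$ form an interval $\{1,\ldots,J_0\}$ as in (2). So the weights $\kappa'$ are symmetric, are of order $\kappa$ on their support, and satisfy (5) for $V=K$. By (2),
$$D(x)\ge\frac{M-K}{n}-\frac CK.\tag{8}$$

Apply (3) with $F=f^2\,\mathbf 1\{K>\ell\}/K$. An edge with $K_-\le\ell$ contributes at most zero. On any other edge put $\alpha=d_e/K_-\in(0,1]$. Then
$$f_-^2\le(1+\alpha)f_+^2+\frac2\alpha(f_+-f_-)^2,$$
and therefore
$$d_e(F_--F_+)\le 6\,d_e^2f_+^2/K_+^2+2(f_+-f_-)^2 .$$
With (5) and (8), this gives
$$\mathrm E\Big[f^2\Big(\frac M{nK}-\frac1n-\frac{C'}{K^2}\Big);\,K>\ell\Big]\le C\mathcal E(f),$$
where $C'\ge1$ does not depend on $\ell$. Choose $C_1=2C'$, and take $y_0$ large enough that $\ell\le\sqrt n\le M/16$. With $I=\mathrm E[f^2;K>\ell]$, we obtain
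$$M\,\mathrm E[f^2/K;\,K>\ell]\le Cn\,\mathcal E(f)+2I.\tag{9}$$
Splitting $I$ at $K=M/8$ and using (9) on the lower part gives
$$I\le\tfrac43\,\mathrm E[f^2;K>M/8]+Cn\,\mathcal E(f).\tag{10}$$
The choice $f=1$ proves (6).

*Independence of the other coordinates.* Put $h=M/16$. Let $\chi$ be $0$ below $h$, $1$ above $2h$, and linear in between. Put $\psi=\chi\sqrt w$, extended by zero to nonpositive integers. For $k>h$,
$$\sum_{d\ge1}w(d)\,(\psi(k)-\psi(k-d))^2\le Cw(k)/h^2.\tag{11}$$
Indeed, for $d\le k/2$ the difference is at most $C\sqrt{w(k)}\,d/h$ in absolute value. For $d>k/2$ we use $w(d)\le Cw(k)$, $\sum_l\psi(l)^2\le Ch^{1-b}$ and $\sum_{d>k/2}w(d)\le Ch^{1-b}$.

Identify $x\in\Omega$ with $z=(x_1,\ldots,x_{n-1})$. Put $G(z)=f(x)\psi(x_n)$, and put $G=0$ at all other positive integer vectors. There is a unique constant $f_{\mathcal C}$ whose subtraction from $f$ makes $G$ have mean zero under $\nu^{\otimes(n-1)}$. We may assume that $f_{\mathcal C}=0$. The Efron–Stein inequality reads
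$$\sum_z\nu^{\otimes(n-1)}(z)G(z)^2\le\sum_z\nu^{\otimes(n-1)}(z)\sum_{j<n}\sum_{d\ge1}\nu(z_j+d)\,(G(z)-G(z+de_j))^2 .$$

A term vanishes unless $z$ represents a state $x$ with $k=x_n>h$. In that case $\nu^{\otimes(n-1)}(z)$ is a fixed multiple of $\mu(x)/w(k)$. If $x'$ corresponds to $z+de_j$, then
$$G(z)-G(z+de_j)=\psi(k-d)(f(x)-f(x'))+f(x)(\psi(k)-\psi(k-d)),$$
where the first term is absent if $k-d\le h$. For the first term we use
$$\mu(x)\,\nu(x_j')\,w(k-d)/w(k)=\mu(x')\nu(x_j)\le Cn\,\kappa(x,x').$$
For the second we use $\nu(z_j+d)\le Cw(d)$ and (11). By symmetry, the edges involving coordinate $n$ carry the fraction $2/n$ of $\mathcal E(f)$. Hence
$$\mathrm E[f^2;x_n>2h]\le C\mathcal E(f)+Cnh^{-2}\,\mathrm E[f^2;x_n>h].$$

Summing over the coordinates and applying (4), we get
$$\mathrm E[f^2;K>M/8]\le Cn\,\mathcal E(f)+Cy^{-2}I.$$
For large $y_0$, this and (10) give $I\le Cn\,\mathcal E(f)$. The second inequality of (7) now follows from (9). □

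The following two lemmas are proved in the Appendix. The first is the Poincaré inequality for the fluid phase. It allows the density to exceed $\rho$ by an amount of order $1/L$.

**Lemma 5.** *Fix $A\ge1$. Let $n\ge n_0(w,A)$, and let $L$ be an integer with*
$$2\le L\le A\sqrt n,\qquad ML\le An,\qquad \Delta\le\rho^*n.\tag{12}$$
*Put $\xi=\min\{L,n/M_-\}$. Every symmetric $f$ with $\mathrm E[f;K\le L]=0$ satisfies*
$$\mathrm E[f^2;K\le L]\le C_A\,\xi^2\,\mathcal E(f).$$

The second gives the masses of the two phases and of their overlap. Put $\gamma=\frac12\min\{1,b-3\}$.

**Lemma 6.** *Let $y_0$ be large enough, $y>y_0$ and $\Delta\le\rho^*n$. Take $\ell$ from Lemma 4 and put $\eta=n\ell^{1-b}$.*

*(a) $\mu(\ell<K\le4\ell)\le C\eta\,\mu(K\le4\ell)$ and $\mu(\ell<K\le2\ell)\ge c\min\{1,\eta\}\,\mu(K\le2\ell)$.*

*(b) $Z\mu(K>\ell)\asymp Z\mu(K>2\ell)\asymp nM^{-b}$.*

*(c) If $\eta\le1$, then $Z\mu(K\le2\ell)\asymp n^{-1/2}\exp\big(-\tfrac12y^2(1+O(\ell^{-\gamma}))\big)$.*

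**Proof of Theorem 1.** We first bound $T$ from above. Let $f$ be symmetric.

**(Case 1) $y\le y_0$.** Condition (12) holds with $L=H$ and a constant $A$, and $\xi\le C\xi_0$. Center $f$ on $\{K\le H\}$. Lemmas 3 and 5 give $\mathrm Ef^2\le C\xi_0^2\mathcal E(f)+\frac14\mathrm Ef^2$. Thus $T\le C\xi_0^2$.

**(Case 2) $y>y_0$ and $\Delta>\rho^*n$.** Here $\ell$ is bounded by a constant. On $\{K\le\ell\}$ we have $B_1\ge(\Delta-n)/\ell\ge cn$. Lemma 2 with $h=1$ gives
$$\mathrm E[f^2;K=k]\le C\mathcal E(f)+C\,\mathrm E[f^2;K>k]\qquad(k\le\ell).$$
Center $f$ so that $f_{\mathcal C}=0$. Start from (7) and apply this inequality for $k=\lfloor\ell\rfloor,\ldots,1$. We obtain $T\le Cn$.

**(Case 3) $y>y_0$ and $\Delta\le\rho^*n$.** Put $\mathcal F=\{K\le2\ell\}$ and $\mathcal C=\{K>\ell\}$, and let $f_{\mathcal F}=\mathrm E[f\mid\mathcal F]$. Since $\ell>1$, Lemma 5 applies with $L=\lfloor2\ell\rfloor$:
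$$\mathrm E[(f-f_{\mathcal F})^2;\mathcal F]\le C\ell^2\mathcal E(f).\tag{13}$$
Together with (7), this gives
$$\mu(\mathcal F\cap\mathcal C)(f_{\mathcal F}-f_{\mathcal C})^2\le C\ell^2\mathcal E(f).$$
Bound $\mathrm{Var}(f)$ by the smaller of $\mathrm E(f-f_{\mathcal F})^2$ and $\mathrm E(f-f_{\mathcal C})^2$. By Lemma 6(a) and $\ell^2\le n$,
$$T\le Cn+C\Phi,\qquad \Phi=\frac{\ell^2}{\eta}\min\Big\{1,\frac{\mu(\mathcal C)}{\mu(\mathcal F)}\Big\}.\tag{14}$$

**Lower bounds.** A move that lowers $K$ involves the leader. If $J$ is the smaller new coordinate, then $K$ falls by less than $J$ and by less than half. So (1) gives, for $h>0$,
$$\mathcal E((K-h)_+)\le C\mu(K>h),\qquad \mathcal E(\min\{(K-h)_+,h\})\le C\mu(h<K\le4h).\tag{15}$$

We claim that $T\ge c\xi_0^2$ for every $\Delta$. Put $\alpha=\mu(K>H)$, which is at most $1/4$ by Lemma 3. If $\alpha=0$, then $\Delta-n<H$. This forces $M_-\ge cn$ and $\xi_0\le C$, and the test function $x_1$ gives $T\ge1$.

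Suppose that $\alpha>0$, and put $p=(K-H)_+$. Apply (3) to $F=p$, with the weights used in Lemma 4. By (8),
$$\sum_e\kappa'_ed_e(p_+-p_-)=-\mathrm E[pD]\le \frac{\mathrm Ep^2}{n}+\frac{C\,\mathrm Ep}{\xi_0}.$$
Lemma 2 with $f=1$ shows that $\{K>H,\ B_{H-1}=1\}$ has probability at least $\alpha/2$. On this event the other coordinates sum to less than $\rho n$, so at least $cn$ of them equal $1$. Each of these permits the move $(K,1)\to(K-1,2)$. Hence the left side is at least $c\alpha$.

With $Q^2=\mathrm Ep^2/\alpha$, we obtain $c\le Q^2/n+CQ/\xi_0$. Since $\xi_0\le\sqrt n$, it follows that $Q\ge c\xi_0$. Now $\mathrm{Var}(p)\ge\frac34\alpha Q^2$, while $\mathcal E(p)\le C\alpha$ by (15). This proves the claim.

The claim matches the upper bound in Cases 1 and 2, and the resulting order agrees with the theorem. In Case 3,
$$\ell^2/\eta\asymp n^{(b-1)/2}y^{-b-1}.\tag{16}$$
Fix a small constant $\eta_0\le1$. If $\eta>\eta_0$, then (16) is $O(n)$, so $T\asymp n$, as asserted.

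Suppose that $\eta\le\eta_0$. Lemma 6(a) gives $\mu(K\le\ell)\ge\frac12\mu(K\le4\ell)$. For $f=\min\{(K-\ell)_+,\ell\}$, Lemma 6 and (15) give
$$\mathrm{Var}(f)\ge c\ell^2\min\{\mu(\mathcal F),\mu(\mathcal C)\},\qquad \mathcal E(f)\le C\eta\,\mu(\mathcal F).$$
Thus $T\asymp n+\Phi$.

If $y\le\ln n$, then $y^2\ell^{-\gamma}\to0$, and Lemma 6(b),(c) give
$$\mu(\mathcal C)/\mu(\mathcal F)\asymp n^{(3-b)/2}y^{-b}e^{y^2/2}.$$
If $y>\ln n$, both sides exceed $1$. Substituting this and (16) into $\Phi$ gives the formula of the theorem.

Finally, $y^{-2b-1}e^{y^2/2}$ is eventually increasing, and the admissible values of $y$ are spaced by $1/(\sigma\sqrt n)$. So the order of the supremum is attained where the two terms of the minimum are comparable. There $y^2\sim(b-3)\ln n$, which gives the last assertion. □

## 4 Consequences for the Mixing Time

Let $\tau(\varepsilon)$ be the first time at which the total variation distance from $\mu$ is at most $\varepsilon$ for every initial state.

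**Theorem 2.** *Under the assumptions of Theorem 1, for $0<\varepsilon<1/2$,*
$$(t_{\rm rel}-1)\ln\frac1{2\varepsilon}\ \le\ \tau(\varepsilon)\ \le\ t_{\rm rel}\ln\frac2\varepsilon+Cn^2\Big(n\ln\frac{2\Delta}n+\ln\frac1\varepsilon\Big).$$

**Proof.** The lower bound holds for every reversible, irreducible and aperiodic chain [13, Chapter 12].

We first show that $1-\lambda_3\ge c/n^2$. In Cases 1 and 2 this follows from $T\le Cn$. In Case 3, (7) and (13) give $\mathrm Ef^2\le Cn\,\mathcal E(f)$ for symmetric $f$ with $f_{\mathcal F}=f_{\mathcal C}=0$. These are two linear conditions, so Lemma 1 and the min-max principle give the bound.

Let $\phi$ be a normalized eigenfunction for $\lambda_2$. Starting from $x$, the density at time $t$ with respect to $\mu$ is
$$1+\lambda_2^t\phi(x)\phi+g_t,\qquad \|g_t\|_2\le\mu(x)^{-1/2}e^{-ct/n^2}.$$
Since $Z\le1$, we have $\mu(x)\ge(c(\Delta/n)^{-b})^n$. Hence $\|g_t\|_1\le\varepsilon/2$ for all $t\ge t_1$, where $t_1$ has the order of the last term in the theorem.

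A probability density is within $L^1$ distance $2$ of the constant $1$, so $\|\lambda_2^{t_1}\phi(x)\phi\|_1\le3$. After a further $\lceil t_{\rm rel}\ln(2/\varepsilon)\rceil$ steps, the $L^1$ distance is at most $2\varepsilon$. □

Thus, for each fixed $u<-2$, the Dirichlet sampler mixes in time polynomial in $n$ and $\ln\Delta$. The bound $O(n^2\ln\Delta)$ fails for every such $u$. When $u<-4$ and $\varepsilon$ is fixed, the mixing time at the peak has exact order $(n/\ln n)^{1-u/2}$.

## 5 Conclusion

For a common parameter $u<-2$, and more generally under (W), we determined the order of the relaxation time on every grid. The chain is slowest where the fluid and condensed phases have comparable probability. At most one mode relaxes more slowly than order $n^2$.

The proof uses the finite variance of $\nu$, so it does not cover $-2\le u<0$. It also does not cover unequal negative parameters. Theorem 2 determines the order of the mixing time only where its additive term is dominated by $t_{\rm rel}$.

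## Appendix

Throughout the Appendix we assume (12), and constants may also depend on $A$. Note that $\xi\ge1$.

### A.1 Tilted weights

For real $t\in[2,L]$, put
$$w^t(k)=w(k)\min\{1,(t-k+1)_+\}.$$
Let $m,s$ be positive integers with $1<s/m\le\Delta/n$, and put $R=s-m$. Choose $\theta$ so that the distribution $q(k)=w^t(k)e^{\theta k}/\zeta$ has mean $s/m$, where $\zeta$ is the normalizing constant. Put $\hat q(k)=w(k)e^{\theta k}/\zeta$. Let $P_m$ be the $m$-fold convolution of $q$, and let $\varphi$ be the characteristic function of $q$.

**Lemma 7.** *There is $c_0\in(0,1]$ such that the following hold with $a_k=w(k)e^{-c_0k/\xi}$.*

*(a) $\theta\le C/t-c_0/\xi$, and $\hat q(k)\le Cq(2)a_k$ for $2\le k\le\lceil t\rceil$.*

*(b) $mq(2)\asymp m\,\mathrm{Var}(q)\asymp R$, and $|\varphi(\omega)|\le e^{-cq(2)\omega^2}$ for $|\omega|\le\pi$.*

*(c) For each $A'$ there is $R_0$ such that, if $R\ge R_0$ and $1\le k\le A'\sqrt R$, then*
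$$P_m(s)\asymp P_{m-1}(s-k)\asymp R^{-1/2},\qquad \max P_{m-2}\le CR^{-1/2}.$$
*The constants in (c) may depend on $A'$.*

**Proof.** The mean at tilt zero is at least $\rho-C/t$, and the derivative of the mean in the tilt is the variance.

If $\theta\ge0$, the mean is at most $\rho^*$ for all tilts in $[0,\theta]$. The mass at $1$ is then at least $2-\rho^*$, the mass at $2$ is at least $w(2)(2-\rho^*)$, and the variance is at least $c$. Thus $c\theta\le M/n+C/t$. If $\theta<0$, the variance is at most $C$ on $[\theta,0]$, so $C\theta\le M/n+C'/t$.

Since $M/n\le A/t$ and $1/\xi\le1/t+M_-/n$, both cases give the bound on $\theta$. The bound on $\hat q$ follows from $\hat q(k)/q(2)=w(k)e^{\theta(k-2)}/w(2)$.

By (a), $\sum_k(k-1)^{2+\gamma}q(k)\le Cq(2)$. Also $q(1)\ge2-\rho^*$, $\mathrm{Var}(q)\ge q(1)q(2)$, and
$$|\varphi(\omega)|^2\le1-2q(1)q(2)(1-\cos\omega).$$
These facts give (b).

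They also give Lyapunov's condition along every sequence with $R\to\infty$. Fourier inversion and dominated convergence, using (b), now give the local central limit theorem along every such sequence. This proves (c). □

### A.2 Proof of Lemma 5

We work under $\mu(\cdot\mid K\le L)$. Let $N_k$ be the number of coordinates equal to $k$. The vector $N$ has law $\pi(N)\propto\prod_k w(k)^{N_k}/N_k!$, and $f$ is a function of $N$. Every state satisfies $N_1\ge2n-\Delta\ge(2-\rho^*)n$.

For $2\le k\le L$, obtain $N^{(k)}$ by replacing $k-1$ twos with one $k$ and $k-2$ ones. Thus $N^{(2)}=N$. Put $\nabla_kf=f(N^{(k)})-f(N)$ and
$$r_k(N)=N_2\,\frac{w(k)}{w(2)}\prod_{j=1}^{k-2}\frac{(N_2-j)_+}{w(2)(N_1+j)},\qquad \tilde r_k=\min\{r_k,\,na_k\}.$$
Terms with $r_k=0$ are omitted. For $k\ge3$,
$$\pi(N)\,r_k(N)=\pi(N^{(k)})\,(N_k+1).\tag{17}$$

Fix $\delta>0$ so small that each factor of the product is at most $1/e$ when $N_2\le\delta n$. Then
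$$N_2\le\delta n\quad\Longrightarrow\quad r_k/a_k\text{ is nonincreasing in }k,\ \text{ and }\ r_k\le CN_2a_k.\tag{18}$$

**Step 1: Revealing the coordinates.** Give each coordinate $x_i\ge3$ an independent mark, uniform on $(x_i-1,x_i)$. Let $\mathrm E_t$, $\mathrm{Var}_t$ and $\mathrm{Cov}_t$ be conditional on the marks exceeding $t$. Nothing is revealed at $t=L$, and $N$ is determined at $t=2$.

Suppose that $m$ coordinates, with sum $s$, are unrevealed. Up to order, they are independent variables with weights $w^t$, conditioned on their sum. The revealed coordinates exceed $\Delta/n$, so $s/m\le\Delta/n$. Hence Lemma 7 applies under every conditioning with $s>m$.

Let $t>2$, $k=\lceil t\rceil$ and $\alpha=t-k+1$. Let $U$ count the unrevealed coordinates equal to $k$. Identity (17) for the weights $w^t$ gives
$$\mathrm E_t[U\,F(N)]=\alpha\,\mathrm E_t[r_k(N)F(N^{(k)})].\tag{19}$$
Put $r=r_k$ and $\beta=\mathrm E_tr$.

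**Step 2: Moments of $r$.** We show that
$$\beta\le Cna_k,\qquad \mathrm{Var}_t(r)\le Ck^2a_k\,\beta.\tag{20}$$
Take $R_0\ge1$ from Lemma 7(c) with $A'=\max\{1,A/\sqrt\delta\}$.

First suppose that $R<\delta n$ and $R<R_0k^2$. Since $N_2\le R$, (18) gives $r\le Ca_k\min\{n,k^2\}$, and (20) follows.

In all other cases $R\ge R_0$ and $k\le A'\sqrt R$. Put $p_j=P_{m-j}(s-jk)$ and $r^+(N)=r(N^{(k)})$. Applying (19) to $U$ and to $U(U-1)$ gives
$$\beta=m\,\hat q(k)\,\frac{p_1}{p_0},\qquad \mathrm E_t[rr^+]=m(m-1)\,\hat q(k)^2\,\frac{p_2}{p_0}.$$
By Lemma 7, $\beta\asymp m\hat q(k)\le CRa_k\le Cna_k$. Fourier inversion gives
$$|p_0-2p_1+p_2|\le\int_{-\pi}^{\pi}|\varphi(\omega)|^{m-2}\,|\varphi(\omega)-e^{ik\omega}|^2\,d\omega\le Ck^2R^{-3/2}.$$
Since $p_0p_2-p_1^2=p_0(p_0-2p_1+p_2)-(p_0-p_1)^2$, we obtain
$$\mathrm E_t[rr^+]-\beta^2\le Cm^2\hat q(k)^2k^2/R\le Ck^2a_k\beta.\tag{21}$$
In particular $\mathrm E_t[rr^+]\le Cna_k\beta$, because $k^2\le A^2n$.

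It remains to compare $r$ with $r^+$. When $r>0$,
$$\frac{r^+}{r}=\prod_{j=0}^{k-2}\Big(1-\frac{k-1}{N_2-j}\Big)_+\ \prod_{j=1}^{k-2}\Big(1-\frac{k-2}{N_1+k-2+j}\Big).$$
If $N_2>\delta n$, this is at least $e^{-Ck^2/n}$, so $r\le(1+Ck^2/n)r^+$. If $N_2\le\delta n$, it is at least $1-Ck^2/N_2$, so (18) gives $r-r^+\le Ck^2a_k$. In both cases,
$$r^2\le(1+Ck^2/n)\,rr^++Ck^2a_k\,r .$$
Taking expectations and using (21) proves (20).

**Step 3: The martingale.** As $t$ decreases, $\mathrm E_tf$ is a bounded martingale of finite variation that jumps only at the marks. A mark appears with conditional intensity $\mathrm E_tU/\alpha=\beta$. When it appears, the conditional law is reweighted by $U$. By (19), the jump is
$$\Gamma_t=\beta^{-1}\big(\mathrm E_t[r\nabla_kf]+\mathrm{Cov}_t(f,r)\big).$$
The quadratic variation is the sum of the squared jumps. Hence $v(t)=\mathrm E\,\mathrm{Var}_t(f)$ is absolutely continuous, with $v(2)=0$ and $v'(t)=\mathrm E[\beta\Gamma_t^2]$ almost everywhere.

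Since $r^2/\tilde r_k\le r+r^2/(na_k)$, (20) gives $\mathrm E_t[r^2/\tilde r_k]\le C\beta$. Applying the Cauchy–Schwarz inequality to both terms of $\Gamma_t$, we get
$$v'(t)\le C\,\mathrm E[\tilde r_k(\nabla_kf)^2]+Ck^2w(k)\,v(t),\qquad k=\lceil t\rceil.$$
The series $\sum_k k^2w(k)$ converges. Gronwall's inequality therefore yields
$$\mathrm{Var}_\pi(f)=v(L)\le C\sum_{k=3}^L\mathrm E[\tilde r_k(\nabla_kf)^2].\tag{22}$$

**Step 4: Comparison with moves of $\mathcal M$.** Fix $N$ and put $h_k=r_k/(na_k)$. This sequence is log-concave in $k\ge2$. Let $3\le j\le k$. If $N_2>\delta n$, then $h_2\ge c$, so $h_j\ge\min\{h_2,h_k\}\ge c\min\{1,h_k\}$. If $N_2\le\delta n$, then $h_j\ge h_k$ by (18). In both cases,
$$\tilde r_k\le Cr_j\,a_k/a_j\le Cr_j\,e^{-c_0(k-j)/\xi}.$$

Put $d_j=f(N^{(j)})-f(N^{(j-1)})$. By the Cauchy–Schwarz inequality,
$$(\nabla_kf)^2\le C\xi\sum_{j=3}^kd_j^2\,e^{c_0(k-j)/(2\xi)}.$$
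Consequently $\sum_k\tilde r_k(\nabla_kf)^2\le C\xi^2\sum_jr_jd_j^2$.

Put $N'=N^{(j)}$. By (17), the coefficient of $d_j^2$ in $\mathrm E\sum_jr_jd_j^2$ is $\pi(N')N'_j$. A state with counts $N'$ has $N_j'N_1'\ge cnN'_j$ moves $(j,1)\to(j-1,2)$. Each leads to the counts $N^{(j-1)}$ and has $\kappa\ge c\mu(x)/n$. Hence
$$\mu(K\le L)\sum_N\pi(N)\sum_{j=3}^Lr_jd_j^2\le C\mathcal E(f).$$
Together with (22), this proves the lemma. □

### A.3 Proof of Lemma 6

Condition (12) holds for $L=\lfloor2\ell\rfloor$ and for $L=\lfloor4\ell\rfloor$, with a constant $A$. Apply Lemma 7 with $t=L$, $m=n$ and $s=\Delta$. Since $M>0$, we have $R\asymp n$ and $0\le\theta\le C/L$. Thus $q(k)\asymp w(k)$ for $k\le L$.

(a) By Lemma 7(c),
$$\mathrm E[B_\ell\mid K\le L]\asymp\eta,\qquad \mathrm E[B_\ell(B_\ell-1)\mid K\le L]\le C\eta^2.$$
The two bounds follow from Markov's inequality and the second moment inequality.

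(b) For any event, $Z\mu(\cdot)$ is the probability that $n$ independent $\nu$-variables satisfy it and sum to $\Delta$. Hence
$$Z\mu(K>M/8)\le n\max_{k>M/8}\nu(k)\le CnM^{-b},$$
and (6) gives the upper bounds.

With probability at least $1-C/y^2\ge1/2$, a given set of $n-1$ variables has sum within $M/2$ of $\rho n$ and maximum below $M/2$. The remaining variable then completes the sum with probability at least $cM^{-b}$. It is the unique maximum and exceeds $2\ell$. Summing over its position gives the lower bounds.

(c) Let $L=\lfloor2\ell\rfloor$, which is large because $\eta\le1$. Put $\Lambda(\lambda)=\ln\sum_{k\le L}\nu(k)e^{\lambda(k-\rho)}$. Then
$$Z\mu(K\le L)=e^{n\Lambda(\theta)-\theta M}P_n(\Delta),\qquad P_n(\Delta)\asymp n^{-1/2},$$
and $\theta$ minimizes $n\Lambda(\lambda)-\lambda M$.

Both $\theta$ and $M/(n\sigma^2)$ lie in $[0,C/L]$. Since $\nu$ has a finite moment of order $2+\gamma$, Taylor expansion on this interval gives $\Lambda(\lambda)=\sigma^2\lambda^2/2+O(L^{-2-\gamma})$. The minimum is therefore $-y^2/2+O(nL^{-2-\gamma})$. Finally $n/L^2\asymp y^2$, which proves (c). □
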